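\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand\U{\mathcal{U}}
\newcommand\E{\mathcal{E}}
\newcommand\PP{\mathcal{P}}
\newcommand\K{\mathbb{K}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sampling and Reconstruction near Arbitrary Sets]{Sampling and Reconstruction near Arbitrary Subsets of a Hilbert Space: Sharp Universal Bounds for Stability and Quasi-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berger and Gr\"ochenig determined the smallest quasi-optimality constant for the reconstruction in a subspace $G$ of a Hilbert space from frame coefficients. We replace the subspace by an arbitrary set $G$ and allow nonlinear reconstructions with values outside $G$. For a proper sampling subspace, the smallest constant is still the secant of the angle with $G$. We then control quasi-optimality and stability together. A reconstruction with quasi-optimality constant $\mu$ and Lipschitz constant $\eta$ can exist only if the robust null space property holds with constants $\mu$ and $\eta$. For $\alpha,\beta\geq1$ we prove that this property yields a reconstruction with constants $\alpha\mu$ and $\beta\eta$, for all frames and all sets $G$, if and only if $(\alpha^2-1)(\beta^2-1)\geq\pi/4$. If only an error bound for noisy data is required, the threshold is $1/4$.
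\end{abstract}

\maketitle

\section{Introduction}

Let $\{u_j\}$ be a frame for a closed subspace $U$ of a Hilbert space $H$. An element $f\in H$ is observed through the scalar products $\langle f,u_j\rangle$, possibly with noise, and $f$ is believed to lie near a given set $G\subset H$. We look for a reconstruction whose error is a small multiple of $\dist(f,G)$ and which depends on the data with a small Lipschitz constant.

When $G$ is a closed subspace whose angle $\varphi_{GU}$ with $U$ is less than $\pi/2$, Berger and Gr\"ochenig \cite{BG} showed that an oblique projection achieves the smallest possible multiple, namely $1/\cos(\varphi_{GU})$. Many signal models are not subspaces: sparse vectors, unions of subspaces and solution manifolds are examples. In this paper $G$ is an arbitrary set.

A planar example shows what has to change. Let $U$ be the horizontal axis of $\mathbb{R}^2$, let $0<\varphi<\pi/2$, and let $G$ consist of the two points $\pm(\cos\varphi,\sin\varphi)$. The vectors $(0,1)$ and $(0,-1)$ have the same sample. If we answer this sample with a point of $G$, then for one of the two vectors the error is $(1+\sin\varphi)/\cos\varphi$ times the distance to $G$. It is better to join the two points by a segment and to answer with the point of the segment that fits the sample best. This restores the constant $1/\cos\varphi$.

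The same works in general. If $\cos(\varphi_{GU})>0$, then $G$ is the graph of a Lipschitz function defined on a part of $U$, and Kirszbraun's theorem fills in the graph. We call the resulting map a \textit{nonlinear oblique projection}. For a closed subspace $G$ it is the projection of \cite{BG}.

As in the linear case, the best quasi-optimality constant may come with poor stability, and our main subject is the two constants together. There is a simple necessary condition on a pair $(\mu,\eta)$ of such constants, the robust null space property. We determine exactly by which factors $\alpha,\beta\geq1$ the two constants must be enlarged to make this condition sufficient for all frames and all sets $G$. The answer is
\[
(\alpha^2-1)(\beta^2-1)\geq\frac{\pi}{4}.
\]
In particular, the best common factor is $(1+\sqrt{\pi}/2)^{1/2}=1.373\ldots$. The number $\pi/4=\Gamma(3/2)^2$ comes from a Markov chain stopped at an exponential time.

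For subspaces, Berger, Gr\"ochenig and Matz \cite{BGM} interpolate between the oblique projection of \cite{BG} and the generalized sampling of \cite{AHP}. For general sets the closest results known to us are those of Bourrier, Davies, Peleg, P\'erez and Gribonval \cite{BDPPG}, who extend \cite{CDD} and obtain an error bound with the factors $\alpha=\beta=2$, and of Cohen, Dolbeault, Mula and Somacal \cite{CDMS}, who obtain the quasi-optimality constant $1+2/\cos(\varphi_{GU})$. Both papers cover more general norms, and these bounds come without a Lipschitz constant for the reconstruction. Kirszbraun's theorem has been used to build Lipschitz decoders in \cite{WV,CDPW}. The duality between Lipschitz maps and reversible Markov chains on which we rely is adapted from Ball \cite{Ball}.

\section{Stability and quasi-optimality}\label{stabo}

All Hilbert spaces are over $\K=\mathbb{R}$ or $\K=\mathbb{C}$. Let $\{u_j\}_{j\in J}$ be a finite or countable frame sequence in $H$ with closed linear span $U$, the \textit{sampling space}. Its analysis operator $\U^*:H\to l^2=l^2(J)$, $\U^*f=\{\langle f,u_j\rangle\}_{j\in J}$, satisfies
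\[
A\|P_Uf\|^2\leq\|\U^*f\|^2\leq B\|P_Uf\|^2\quad\text{for all }f\in H,
\]
where $0<A\leq B$ are the frame bounds and $P_U$ is the orthogonal projection onto $U$. Hence the pseudoinverse $(\U^*)^\dagger:l^2\to U$ has norm at most $A^{-1/2}$, and $(\U^*)^\dagger\U^*=P_U$.

The \textit{reconstruction set} $G$ is any subset of $H$ with at least two points. We write $G-G=\{g-g':g,g'\in G\}$ and define the angle $\varphi_{GU}\in[0,\frac\pi2]$ by
\begin{equation}\label{angle}
\cos(\varphi_{GU})=\inf_{v\in G-G,\ v\neq0}\frac{\|P_Uv\|}{\|v\|}.
\end{equation}
For a subspace $G$ this is the usual subspace angle.

\begin{defi}\label{defmu}
Let $Q:l^2\to H$ be any map. Its \textit{quasi-optimality constant} $\mu(Q)\in[0,\infty]$ is the smallest $\mu$ with
\[
\|f-Q(\U^*f)\|\leq\mu\dist(f,G)\quad\text{for all }f\in H,
\]
and $\mu(Q)=\infty$ if no finite $\mu$ works. Its \textit{stability constant} $\eta(Q)\in[0,\infty]$ is its Lipschitz constant.
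\end{defi}

For the linear operators studied in \cite{BG,BGM} we have $\eta(Q)=\|Q\|$. For nonlinear maps, $\eta(Q)$ is the global form of the condition number of \cite[Definition 2.2]{AHP}. If $\mu(Q)\leq\mu$ and $\eta(Q)\leq\eta$, then by the triangle inequality
\begin{equation}\label{error}
\|f-Q(\U^*f+c)\|\leq\mu\dist(f,G)+\eta\|c\|\quad\text{for all }f\in H,\ c\in l^2.
\end{equation}

The result that we extend is \cite[Theorems 2.6--2.8]{BG}. We add the assumption $U\neq H$ to its last part, since for $U=H$ every $f$ can be recovered exactly.

\begin{thm}\label{source}
Let $G$ be a closed subspace with $\cos(\varphi_{GU})>0$. The oblique projection $\PP_{GP_U(G)^\perp}$ with range $G$ and kernel $P_U(G)^\perp$ has the form $Q\U^*$ with $\mu(Q)\leq1/\cos(\varphi_{GU})$. If $U\neq H$, no map has a smaller quasi-optimality constant.
\end{thm}

The following condition is the robust null space property of \cite{BDPPG}.

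\begin{defi}
A pair $(\mu,\eta)$ of positive numbers is \textit{admissible} if
\begin{equation}\label{nsp}
\|f\|\leq\mu\dist(f,G-G)+\eta\|\U^*f\|\quad\text{for all }f\in H.
\end{equation}
\end{defi}

Its necessity is known \cite{BDPPG}, and the proof is short.

\begin{lem}\label{necessary}
If some map $Q$ satisfies \eqref{error} with $\mu,\eta>0$, then $(\mu,\eta)$ is admissible.
\end{lem}
\begin{proof}
Let $g,g'\in G$. By \eqref{error}, $Q(\U^*g')=g'$. Now apply \eqref{error} to $f+g'$ and $c=-\U^*f$. This gives $\|f\|\leq\mu\|f-(g-g')\|+\eta\|\U^*f\|$.
\end{proof}

We can now state our results. The first removes the linearity of $G$ from Theorem \ref{source} without changing the constant. It is a rather direct consequence of Kirszbraun's theorem.

\begin{thm}\label{projection}
Let $G$ be an arbitrary reconstruction set with $\cos(\varphi_{GU})>0$. There is a map $Q_0:l^2\to H$ such that $F=Q_0\circ\U^*$ is idempotent, fixes every point of $G$, and
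\[
\mu(Q_0)\leq\frac1{\cos(\varphi_{GU})},\qquad \eta(Q_0)\leq\frac1{\sqrt A\cos(\varphi_{GU})}.
\]
If $G$ is a closed subspace, then $F=\PP_{GP_U(G)^\perp}$. If $U\neq H$, then every map $Q:l^2\to H$ satisfies $\mu(Q)\geq1/\cos(\varphi_{GU})$.
\end{thm}

The main theorem of this paper treats all admissible pairs.

\begin{thm}\label{main}
Let $\alpha,\beta\geq1$.
\begin{enumerate}
\item Suppose that $(\alpha^2-1)(\beta^2-1)\geq\pi/4$. For every frame sequence, every reconstruction set $G$ and every admissible pair $(\mu,\eta)$, there is a map $Q:l^2\to H$ with
\begin{equation}\label{goal}
\mu(Q)\leq\alpha\mu\quad\text{and}\quad\eta(Q)\leq\beta\eta.
\end{equation}
\item Suppose that $(\alpha^2-1)(\beta^2-1)<\pi/4$. There are a finite dimensional space $H$, a finite orthogonal sequence $\{u_j\}$, a finite union $G$ of one dimensional subspaces and an admissible pair $(\mu,\eta)$ such that no map $Q$ satisfies \eqref{goal}.
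\end{enumerate}
\end{thm}

If we ask only for the error bound, and not for Lipschitz continuity, the threshold drops.

\begin{thm}\label{robust}
Let $\alpha,\beta\geq1$.
\begin{enumerate}
\item Suppose that $(\alpha^2-1)(\beta^2-1)\geq1/4$. For every frame sequence, every reconstruction set $G$ and every admissible pair $(\mu,\eta)$, there is a map $Q:l^2\to H$ with
\begin{equation}\label{goal2}
\|f-Q(\U^*f+c)\|\leq\alpha\mu\dist(f,G)+\beta\eta\|c\|
\end{equation}
for all $f\in H$ and $c\in l^2$.
\item Suppose that $(\alpha^2-1)(\beta^2-1)<1/4$. There are an orthogonal sequence $\{u_j\}$ in $\K^6$, a union $G$ of four one dimensional subspaces and an admissible pair $(\mu,\eta)$ such that no map $Q$ satisfies \eqref{goal2}.
\end{enumerate}
\end{thm}

In \cite[Definition 2.3]{AHP} the two constants are merged into their maximum, the reconstruction constant. Theorem \ref{main} determines its optimal value up to a sharp factor.

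\begin{cor}\label{maxconst}
Let $\cos(\varphi_{GU})>0$ and set
\[
C_0=\sup_{f\neq0}\frac{\|f\|}{\dist(f,G-G)+\|\U^*f\|}.
\]
Then
\[
C_0\leq\inf_Q\max\{\mu(Q),\eta(Q)\}\leq\Big(1+\frac{\sqrt\pi}{2}\Big)^{1/2}C_0,
\]
and no smaller factor on the right is valid for all frame sequences and all $G$.
\end{cor}

For a linear map $Q$, the bound \eqref{error} is equivalent to $\mu(Q)\leq\mu$ and $\eta(Q)\leq\eta$. The gap between $1/4$ and $\pi/4$ shows that for nonlinear reconstruction sets these two requirements are not achievable with the same constants in general.

\section{Existence of the nonlinear oblique projection}

We use Kirszbraun's theorem \cite{Kir} in the form given in \cite[Chapter 1]{BL}. A complex Hilbert space is regarded here as a real one.

\begin{thm}\label{kirszbraun}
Every Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.
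\end{thm}

In this section $\varphi=\varphi_{GU}<\pi/2$, and $C\subset U$ is the closed convex hull of $P_U(G)$. By \eqref{angle},
\begin{equation}\label{graph}
\|P_{U^\perp}(g-g')\|\leq\tan(\varphi)\,\|P_U(g-g')\|\quad\text{for all }g,g'\in G.
\end{equation}
Thus $P_Ug\mapsto P_{U^\perp}g$ is well defined, and by Theorem \ref{kirszbraun} it extends to a map $\Phi:C\to U^\perp$ with Lipschitz constant at most $\tan(\varphi)$. Let $P_C:U\to C$ be the nearest point map. The \textit{nonlinear oblique projection} is
\begin{equation}\label{defF}
F=(I+\Phi)\circ P_C\circ P_U.
\end{equation}

\begin{lem}\label{Fbound}
The map $F$ is idempotent, fixes every point of $G$, and satisfies $\|f-Ff\|\leq\dist(f,G)/\cos(\varphi)$ for all $f\in H$.
\end{lem}
\begin{proof}
Write $f=f_1+f_2$ and $g=g_1+g_2\in G$ according to $H=U\oplus U^\perp$, and let $q=P_Cf_1$. Since $P_UFf=q\in C$, we have $F(Ff)=Ff$. Since $C$ is convex and $g_1\in C$,
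\[
\|f_1-q\|^2+\|q-g_1\|^2\leq\|f_1-g_1\|^2.
\]
From $g_2=\Phi(g_1)$ and the Cauchy--Schwarz inequality we obtain
\[
\|f_2-\Phi(q)\|^2\leq\big(\|f_2-g_2\|+\tan(\varphi)\|q-g_1\|\big)^2\leq\frac{\|f_2-g_2\|^2+\|q-g_1\|^2}{\cos^2(\varphi)}.
\]
Consequently
\[
\|f-Ff\|^2=\|f_1-q\|^2+\|f_2-\Phi(q)\|^2\leq\frac{\|f-g\|^2}{\cos^2(\varphi)}.
\]
The choice $f=g$ shows that $Fg=g$, and the infimum over $g$ gives the estimate.
\end{proof}

\section{Markov chains and the resolvent}\label{markov}

In this section we prove two approximation lemmas that make no reference to sampling. For a map $v$ from a set $X$ into a Hilbert space, we abbreviate $\Delta v=v(x)-v(x')$, where $x,x'\in X$. We call three such maps $(w,h,y)$, with possibly different target spaces, a \textit{dominated triple} if
\begin{equation}\label{dominated}
\|\Delta w\|\leq\|\Delta h\|+\|\Delta y\|\quad\text{for all }x,x'\in X.
\end{equation}
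We will also use that for $\alpha,\beta\geq1$ and $\kappa>0$
\begin{equation}\label{quadratic}
\begin{split}
&a^2+\kappa ab+b^2\leq\alpha^2a^2+\beta^2b^2\quad\text{for all }a,b\geq0\\
&\qquad\Longleftrightarrow\quad(\alpha^2-1)(\beta^2-1)\geq\kappa^2/4.
\end{split}
\end{equation}

The first lemma is a standard form of the minimax theorem.

\begin{lem}\label{minimax}
Let $\psi_1,\dots,\psi_N$ be continuous convex functions on a nonempty compact convex set $K$ in a finite dimensional space. Assume that for all $\lambda_1,\dots,\lambda_N>0$ there is a $z\in K$ with $\sum_k\lambda_k\psi_k(z)\leq0$. Then there is a $z\in K$ with $\psi_k(z)\leq0$ for all $k$.
\end{lem}
\begin{proof}
Otherwise the closed convex set $\{(\psi_k(z))_k:z\in K\}+[0,\infty)^N$ does not contain $0$. Strict separation gives $\lambda_k\geq0$ and $\delta>0$ with $\sum_k\lambda_k\psi_k\geq\delta$ on $K$. The $\psi_k$ are bounded, so the sum remains positive on $K$ if every $\lambda_k$ is slightly increased. This contradicts the assumption.
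\end{proof}

A \textit{network} is a nonempty finite set $Y$ with weights $p_x>0$ and $\gamma_{xx'}=\gamma_{x'x}\geq0$, $x,x'\in Y$. For maps $v$ from $Y$ into a Hilbert space we set
\[
\|v\|_p^2=\sum_xp_x\|v(x)\|^2,\qquad \E(v)=\frac12\sum_{x,x'}\gamma_{xx'}\|\Delta v\|^2,
\]
and
\[
(Lv)(x)=\frac1{p_x}\sum_{x'}\gamma_{xx'}\big(v(x)-v(x')\big).
\]
The operator $L$ is self-adjoint for the scalar product that belongs to $\|\cdot\|_p$, and $\langle Lv,v\rangle_p=\E(v)\geq0$. The matrix $-L$ has nonnegative off-diagonal entries and zero row sums, so $e^{-tL}$ is a stochastic matrix for $t\geq0$. By self-adjointness, $p_xe^{-tL}(x,x')$ is symmetric in $x,x'$. Thus $e^{-tL}$ is the semigroup of a reversible Markov chain. We define
\[
D_t(v)=\frac12\sum_{x,x'}p_xe^{-tL}(x,x')\|\Delta v\|^2,\qquad \Lambda(v)=\int_0^\infty e^{-t}D_t(v)\,dt.
\]

The next lemma is a continuous time version of Ball's computation of the Markov type and cotype of Hilbert space \cite{Ball}.

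\begin{lem}\label{chain}
On every network the following holds.
\begin{enumerate}
\item $D_t(v)\leq\|v\|_p^2$ and $D_t(v)\leq t\,\E(v)$ for all $v$ and all $t\geq0$.
\item $\Lambda(w)=\min_z\big(\|z-w\|_p^2+\E(z)\big)$, and the minimum is attained by a map $z$ with values in the convex hull of $w(Y)$.
\end{enumerate}
\end{lem}
\begin{proof}
Expanding the square gives $D_t(v)=\langle(I-e^{-tL})v,v\rangle_p$. Since $L\geq0$ and $1-e^{-ts}\leq\min\{1,ts\}$ for $s\geq0$, part (1) follows from the spectral theorem.

The functional in (2) equals $\langle(I+L)z,z\rangle_p-2\operatorname{Re}\langle z,w\rangle_p+\|w\|_p^2$. It is minimal at $z=(I+L)^{-1}w$, where its value is $\langle(I-(I+L)^{-1})w,w\rangle_p$. Since
\[
(I+L)^{-1}=\int_0^\infty e^{-t}e^{-tL}\,dt,
\]
this value is $\Lambda(w)$. The same formula shows that $(I+L)^{-1}$ is a stochastic matrix, so every $z(x)$ is a convex combination of values of $w$.
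\end{proof}

\begin{lem}\label{duality}
Let $X$ be a nonempty set, let $w:X\to H$ and $y:X\to H'$ be maps into Hilbert spaces, and let $r:X\to[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item There is a $1$-Lipschitz map $R:H'\to H$ with $\|w(x)-R(y(x))\|\leq r(x)$ for all $x\in X$.
\item $\Lambda(w)\leq\|r\|_p^2+\E(y)$ for every network on a finite subset of $X$.
\end{enumerate}
\end{lem}
\begin{proof}
If (1) holds, then (2) follows from Lemma \ref{chain}(2) with $z=R\circ y$.

Assume (2). We first look for a map $z:X\to H$ with
\begin{equation}\label{constraints}
\|z(x)-w(x)\|\leq r(x)\quad\text{and}\quad\|\Delta z\|\leq\|\Delta y\|\quad\text{for all }x,x'.
\end{equation}
Let $Y\subset X$ be finite and nonempty, and let $K$ be the set of all maps from $Y$ into the convex hull of $w(Y)$. On $K$ we consider the convex functions
\[
z\mapsto\|z(x)-w(x)\|^2-r(x)^2,\qquad z\mapsto\|\Delta z\|^2-\|\Delta y\|^2,
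\]
one for every point and one for every unordered pair of distinct points of $Y$. Positive coefficients $p_x$ and $\gamma_{xx'}$ for these functions define a network, and the corresponding linear combination is
\[
\|z-w\|_p^2+\E(z)-\|r\|_p^2-\E(y).
\]
By Lemma \ref{chain}(2) and the assumption, it is nonpositive for some $z\in K$. By Lemma \ref{minimax}, \eqref{constraints} has a solution on $Y$.

The product over $x\in X$ of the closed balls with center $w(x)$ and radius $r(x)$ is compact in the product of the weak topologies. Each condition $\|\Delta z\|\leq\|\Delta y\|$ defines a closed subset of it. We have just shown that finitely many of these subsets have a common point, if we put $z=w$ outside $Y$. Hence \eqref{constraints} has a solution $z$ on $X$.

By \eqref{constraints}, the map $y(x)\mapsto z(x)$ is well defined and $1$-Lipschitz. Theorem \ref{kirszbraun} extends it to the required map $R$.
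\end{proof}

The following lemma is the source of the constant $\pi/4$. The point is that $h$ and $y$ are estimated by different parts of Lemma \ref{chain}(1), and that this is done before integrating in $t$.

\begin{lem}\label{upper}
Let $(w,h,y)$ be a dominated triple, where $w:X\to H$ and $y:X\to H'$. If $\alpha,\beta\geq1$ and $(\alpha^2-1)(\beta^2-1)\geq\pi/4$, then there is a $\beta$-Lipschitz map $R:H'\to H$ with
\[
\|w(x)-R(y(x))\|\leq\alpha\|h(x)\|\quad\text{for all }x\in X.
\]
\end{lem}
\begin{proof}
Fix a network on a finite subset of $X$, and put $a=\|h\|_p$ and $b=\E(y)^{1/2}$. By \eqref{dominated}, Minkowski's inequality and Lemma \ref{chain}(1),
\[
D_t(w)^{1/2}\leq D_t(h)^{1/2}+D_t(y)^{1/2}\leq a+b\sqrt t.
\]
Using $\int_0^\infty e^{-t}\sqrt t\,dt=\sqrt\pi/2$ and \eqref{quadratic}, we obtain
\[
\Lambda(w)\leq\int_0^\infty e^{-t}(a+b\sqrt t)^2\,dt=a^2+\sqrt\pi\,ab+b^2\leq\alpha^2a^2+\beta^2b^2.
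\]
This is condition (2) of Lemma \ref{duality} for $w$, $\beta y$ and $r(x)=\alpha\|h(x)\|$. We compose the resulting $1$-Lipschitz map with the multiplication by $\beta$.
\end{proof}

Without the Lipschitz condition, each data point can be treated separately. We use the barycenter argument familiar from proofs of Kirszbraun's theorem, see \cite{Minty}.

\begin{lem}\label{upper2}
Let $(w,h,y)$ be a dominated triple, where $w:X\to H$ and $y:X\to H'$. If $\alpha,\beta\geq1$ and $(\alpha^2-1)(\beta^2-1)\geq1/4$, then there is a map $R:H'\to H$ with
\[
\|w(x)-R(\xi)\|\leq\alpha\|h(x)\|+\beta\|y(x)-\xi\|\quad\text{for all }x\in X,\ \xi\in H'.
\]
\end{lem}
\begin{proof}
Fix $\xi$, and put $a_x=\|h(x)\|$ and $b_x=\|y(x)-\xi\|$. We need a common point of the closed balls with centers $w(x)$ and radii $\alpha a_x+\beta b_x$. By weak compactness we may assume that $X$ is finite. By Lemma \ref{minimax} it then suffices to find, for every positive probability vector $p$, a point $z$ in the convex hull of $w(X)$ with
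\[
\mathbb E\|z-w\|^2\leq\mathbb E(\alpha a+\beta b)^2,
\]
where $\mathbb E$ is the mean with respect to $p$.

We take $z=\mathbb Ew$. Recall that $\frac12\sum p_xp_{x'}\|\Delta v\|^2=\min_\zeta\mathbb E\|v-\zeta\|^2$ for every $v$, with the minimum at $\zeta=\mathbb Ev$. Therefore
\begin{align*}
\mathbb E\|z-w\|^2&\leq\frac12\sum_{x,x'}p_xp_{x'}\big(\|\Delta h\|+\|\Delta y\|\big)^2\\
&\leq\mathbb Ea^2+\mathbb Eb^2+\sum_{x,x'}p_xp_{x'}(a_x+a_{x'})(b_x+b_{x'})\\
&=\mathbb E(a+b)^2+2\,\mathbb Ea\,\mathbb Eb.
\end{align*}
Let $\sigma=\sqrt{\alpha^2-1}$ and $\tau=\sqrt{\beta^2-1}$, so that $\sigma\tau\geq1/2$. Then
\[
2\,\mathbb Ea\,\mathbb Eb\leq4\sigma\tau\,\mathbb Ea\,\mathbb Eb\leq(\sigma\,\mathbb Ea+\tau\,\mathbb Eb)^2\leq\mathbb E(\sigma a+\tau b)^2.
\]
Finally, $(a+b)^2+(\sigma a+\tau b)^2\leq(\alpha a+\beta b)^2$ by the triangle inequality for the vectors $a(1,\sigma)$ and $b(1,\tau)$ in $\mathbb R^2$.
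\end{proof}

\section{Extremal configurations}

We show that the thresholds in Lemmas \ref{upper} and \ref{upper2} are sharp, and then we turn the examples into sampling problems. The examples are real. For $\K=\mathbb C$ we regard $\mathbb R^N$ as a subset of $\mathbb C^N$, and the proofs are unchanged.

The following is a special case of a theorem of Schoenberg \cite{Sch}.

\begin{lem}\label{schoenberg}
If $X$ is finite and $y:X\to\mathbb R^n$, then there are $N$ and $v:X\to\mathbb R^N$ with $\|\Delta v\|^2=\|\Delta y\|$ for all $x,x'\in X$.
\end{lem}

To approach equality in the proof of Lemma \ref{upper}, the map $h$ must decorrelate at once, while $y$ must move like a Brownian motion in high dimension. A fast random walk on a large cube does both.

\begin{lem}\label{cube}
Let $\alpha,\beta\geq1$ and $(\alpha^2-1)(\beta^2-1)<\pi/4$. There is a dominated triple $(w,h,y)$ on a finite set $X$, with finite dimensional target spaces, such that no map $z$ from $X$ into the target space of $w$ satisfies
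\begin{equation}\label{forbidden}
\|z(x)-w(x)\|\leq\alpha\|h(x)\|\quad\text{and}\quad\|\Delta z\|\leq\beta\|\Delta y\|\quad\text{for all }x,x'.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{quadratic} there are $a,b>0$ with
\begin{equation}\label{violation}
a^2+\sqrt\pi\,ab+b^2>\alpha^2a^2+\beta^2b^2.
\end{equation}
Let $\rho>0$, $n\in\mathbb N$ and $X=\{0,1\}^n$. Let $\{e_x\}$ be the standard basis of $\mathbb R^X$, and define
\[
h(x)=a\,e_x,\qquad y(x)=b\sqrt{2/\rho}\;x\in\mathbb R^n,\qquad w=\big(h,\,y,\,(2\sqrt2\,a)^{1/2}v\big),
\]
with $v$ from Lemma \ref{schoenberg}. If $x$ and $x'$ differ in $m\geq1$ coordinates, then $\|\Delta h\|=\sqrt2\,a$ and $\|\Delta y\|=b\sqrt{2m/\rho}$. Hence
\begin{equation}\label{cubedist}
\|\Delta w\|^2=\big(\|\Delta h\|+\|\Delta y\|\big)^2=2\big(a+b\sqrt{m/\rho}\big)^2,
\end{equation}
and the triple is dominated.

We make $X$ a network by $p_x=2^{-n}$, and $\gamma_{xx'}=2^{-n}\rho/n$ if $x,x'$ differ in exactly one coordinate, $\gamma_{xx'}=0$ otherwise. Then $\|h\|_p^2=a^2$ and $\E(y)=b^2$. Moreover $L=\rho(I-W)$, where $W$ is the transition matrix of the walk that flips one uniformly chosen coordinate. Thus
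\[
\int_0^\infty e^{-t}e^{-tL}\,dt=(I+L)^{-1}=\sum_{m=0}^\infty\frac{\rho^m}{(1+\rho)^{m+1}}W^m.
\]
With probability $q_{m,n}=\prod_{i=0}^{m-1}(1-i/n)$, the first $m$ steps of the walk flip $m$ different coordinates. Using \eqref{cubedist} and $(1+1/\rho)^{-m}\geq e^{-m/\rho}$, we obtain
\[
\Lambda(w)\geq\frac1{1+\rho}\sum_{m=1}^\infty q_{m,n}\,e^{-m/\rho}\big(a+b\sqrt{m/\rho}\big)^2.
\]
As $n\to\infty$, each $q_{m,n}$ increases to $1$. The resulting series, with its prefactor, is $\rho/(1+\rho)$ times a Riemann sum of mesh $1/\rho$. As $\rho\to\infty$, it converges to
\[
\int_0^\infty e^{-t}(a+b\sqrt t)^2\,dt=a^2+\sqrt\pi\,ab+b^2.
\]
By \eqref{violation} we can choose first $\rho$ and then $n$ so that $\Lambda(w)>\alpha^2a^2+\beta^2b^2$. If $z$ satisfied \eqref{forbidden}, Lemma \ref{chain}(2) would give
\[
\Lambda(w)\leq\|z-w\|_p^2+\E(z)\leq\alpha^2a^2+\beta^2b^2,
\]
a contradiction.
\end{proof}

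\begin{lem}\label{four}
Let $\alpha,\beta\geq1$ and $(\alpha^2-1)(\beta^2-1)<1/4$. There is a dominated triple on a set of four points, with $h,y$ scalar valued and $w$ valued in $\K^3$, such that no $z\in\K^3$ satisfies $\|z-w(x)\|\leq\alpha|h(x)|+\beta|y(x)|$ for all $x$.
\end{lem}
\begin{proof}
By \eqref{quadratic} there are $a,b>0$ with $a^2+ab+b^2>\alpha^2a^2+\beta^2b^2$. Put $s=\sqrt{ab/2}$. Let $w$ take the four values $(\pm a,0,s)$ and $(0,\pm b,-s)$, and let $h$ and $y$ be the first and second coordinate of $w$. The distances between the four values are $2a$, $2b$ and $(a^2+b^2+4s^2)^{1/2}=a+b$, so \eqref{dominated} holds with equality. The four values have sum zero. Hence for every $z$
\begin{align*}
\sum_x\|z-w(x)\|^2\geq\sum_x\|w(x)\|^2&=2(a^2+ab+b^2)\\
&>2(\alpha^2a^2+\beta^2b^2)=\sum_x\big(\alpha|h(x)|+\beta|y(x)|\big)^2.\qedhere
\end{align*}
\end{proof}

In a sampling problem, condition \eqref{nsp} has to hold for every $f\in H$, and not only for the differences of finitely many chosen points. We arrange this with a frame whose vectors have two very different lengths.

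Let $(w,h,y)$ be a dominated triple on a finite set $X$, where $h$, $y$ and $w$ take values in the finite dimensional spaces $E_1$, $E_2$ and $E_3$. Let $M\geq1$ and $S=1+\max_x(\|h(x)\|+\|y(x)\|+\|w(x)\|)$. We set
\[
H=\K\oplus E_1\oplus E_2\oplus E_3
\]
and write $f=(f_0,f_1,f_2,f_3)$. The sequence $\{u_j\}$ consists of an orthonormal basis of $\K\oplus E_1$ multiplied by $M^3$ and an orthonormal basis of $E_2$ multiplied by $M$. We may then identify
\[
\U^*f=(M^3f_0,\,M^3f_1,\,Mf_2).
\]
For $x\in X$ we define
\[
g^x=\Big(S,\frac{h(x)}{M^2},\frac{y(x)}M,w(x)\Big),\qquad f^x=\Big(S,0,\frac{y(x)}M,w(x)\Big),
\]
and we let $G=\bigcup_{x\in X}\K g^x$. By construction,
\begin{equation}\label{testvectors}
\dist(f^x,G)\leq M^{-2}\|h(x)\|\quad\text{and}\quad\U^*f^x=(M^3S,0,y(x)).
\end{equation}

\begin{lem}\label{realization}
For this sampling problem the pair
\[
(\mu_M,\eta_M)=\Big(M^2+M+2,\ 1+\frac5M\Big)
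\]
is admissible.
\end{lem}
\begin{proof}
Every $v\in G-G$ has the form $v=\sigma g^x+\lambda(g^x-g^{x'})$ with $\sigma,\lambda\in\K$. Its components satisfy $v_0=\sigma S$ and
\[
M^2v_1=\sigma h(x)+\lambda\Delta h,\quad Mv_2=\sigma y(x)+\lambda\Delta y,\quad v_3=\sigma w(x)+\lambda\Delta w.
\]
By \eqref{dominated} and the choice of $S$,
\[
\|v_3\|\leq|\sigma|\|w(x)\|+\|\lambda\Delta h\|+\|\lambda\Delta y\|\leq|v_0|+M^2\|v_1\|+M\|v_2\|.
\]
Let $f\in H$, $r=\|f-v\|$ and $s=\|\U^*f\|$. Each component of $f$ is within distance $r$ of the corresponding component of $v$, so
\[
\|f_3\|\leq(M^2+M+2)\,r+|f_0|+M^2\|f_1\|+M\|f_2\|.
\]
Since $|f_0|\leq s/M^3$, $\|f_1\|\leq s/M^3$ and $\|f_2\|\leq s/M$, we conclude that
\[
\|f\|\leq|f_0|+\|f_1\|+\|f_2\|+\|f_3\|\leq\mu_Mr+\Big(1+\frac2M+\frac3{M^3}\Big)s\leq\mu_Mr+\eta_Ms.
\]
The infimum over $v$ gives \eqref{nsp}.
\end{proof}

\section{Proofs}

\textbf{Proof of Theorem \ref{projection}.}
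Let $\varphi=\varphi_{GU}$ and $Q_0=(I+\Phi)\circ P_C\circ(\U^*)^\dagger$. Then $Q_0\circ\U^*$ is the map $F$ of \eqref{defF}, and Lemma \ref{Fbound} applies. The three factors of $Q_0$ have Lipschitz constants at most $1/\cos(\varphi)$, $1$ and $A^{-1/2}$, which proves the bound for $\eta(Q_0)$.

If $G$ is a closed subspace, then $P_U(G)$ is closed, because $P_U$ is bounded below on $G$. Thus $C=P_U(G)$ and $I+\Phi=(P_U|_G)^{-1}$. Hence $F$ is a linear projection with range $G$ and kernel $P_U(G)^\perp$.

Now let $U\neq H$ and $\mu=\mu(Q)<\infty$. For $f\in U^\perp$ and $g,g'\in G$ we have $Q(\U^*(f+g'))=Q(\U^*g')=g'$. Therefore
\[
\|f\|\leq\mu\|f-v\|\quad\text{for all }f\in U^\perp,\ v\in G-G.
\]
The choice $v=0$, $f\neq0$ gives $\mu\geq1$. If $v\in G-G$ and $v_2=P_{U^\perp}v\neq0$, we take $f=\|v\|^2\|v_2\|^{-2}v_2$. Then $\|f\|=\|v\|^2/\|v_2\|$ and $\|f-v\|=\|v\|\|P_Uv\|/\|v_2\|$. In both cases $v_2=0$ and $v_2\neq0$ we obtain $\|v\|\leq\mu\|P_Uv\|$, and hence $\mu\geq1/\cos(\varphi)$. \qed

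\medskip
\textbf{Proof of Theorem \ref{main}.}
(1) On $X=H\times G$ we define
\begin{equation}\label{triple}
w(f,g)=f,\qquad h(f,g)=\mu(f-g),\qquad y(f,g)=\eta\,\U^*f.
\end{equation}
Applying \eqref{nsp} to $f-f'$ gives
\[
\|f-f'\|\leq\mu\|(f-g)-(f'-g')\|+\eta\|\U^*f-\U^*f'\|,
\]
so the triple is dominated. Let $R$ be the map of Lemma \ref{upper} and put $Q(\xi)=R(\eta\xi)$. Then $\eta(Q)\leq\beta\eta$, and $\|f-Q(\U^*f)\|\leq\alpha\mu\|f-g\|$ for all $f\in H$ and $g\in G$.

(2) Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $(\alpha'^2-1)(\beta'^2-1)<\pi/4$, and take the triple of Lemma \ref{cube} for $\alpha',\beta'$. Choose $M$ so large that
\begin{equation}\label{largeM}
\alpha\mu_M\leq\alpha'M^2\quad\text{and}\quad\beta\eta_M\leq\beta',
\end{equation}
and consider the sampling problem of Lemma \ref{realization}. Suppose that $\mu(Q)\leq\alpha\mu_M$ and $\eta(Q)\leq\beta\eta_M$. Let $z(x)$ be the $E_3$-component of $Q(\U^*f^x)$. By \eqref{testvectors} and \eqref{largeM},
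\[
\|z(x)-w(x)\|\leq\alpha'\|h(x)\|\quad\text{and}\quad\|\Delta z\|\leq\beta'\|\Delta y\|.
\]
This contradicts Lemma \ref{cube}. \qed

\medskip
\textbf{Proof of Theorem \ref{robust}.}
(1) We apply Lemma \ref{upper2} to the triple \eqref{triple} and put $Q(\xi)=R(\eta\xi)$. Then
\[
\|f-Q(\U^*f+c)\|\leq\alpha\mu\|f-g\|+\beta\eta\|c\|\quad\text{for every }g\in G.
\]

(2) Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $(\alpha'^2-1)(\beta'^2-1)<1/4$. Take the triple of Lemma \ref{four} for $\alpha',\beta'$, choose $M$ with \eqref{largeM}, and consider the sampling problem of Lemma \ref{realization}. Here $H=\K^6$, and $G$ consists of four lines. Suppose that $Q$ satisfies \eqref{goal2} for $(\mu_M,\eta_M)$. The data vector $\xi=(M^3S,0,0)$ has distance $|y(x)|$ from $\U^*f^x$. By \eqref{testvectors}, the $E_3$-component $z$ of $Q(\xi)$ satisfies $\|z-w(x)\|\leq\alpha'|h(x)|+\beta'|y(x)|$ for all $x$. This contradicts Lemma \ref{four}. \qed

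\medskip
\textbf{Proof of Corollary \ref{maxconst}.}
An admissible pair exists by Theorem \ref{projection} and Lemma \ref{necessary}. Hence $0<C_0<\infty$, and $(t,t)$ is admissible if and only if $t\geq C_0$. The two inequalities follow from Lemma \ref{necessary} and from Theorem \ref{main}(1) with $\alpha^2=\beta^2=1+\sqrt\pi/2$.

Let $\alpha=\beta\geq1$ and $\alpha^2<1+\sqrt\pi/2$, and take the example of Theorem \ref{main}(2). Its angle is less than $\pi/2$, by \eqref{nsp} for $f\in G-G$. After multiplying all $u_j$ by $\eta/\mu$, the pair $(\mu,\mu)$ is admissible, and no $Q$ has both constants at most $\alpha\mu$. Thus the infimum is at least $\alpha\mu\geq\alpha C_0$. \qed

\section{An abstract description of the attainable constants}

Theorem \ref{main} gives the factors that work for all sampling problems at once. For a single problem, Lemma \ref{duality} gives an exact, though less explicit, criterion.

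\begin{thm}
Let $\mu,\eta>0$. A map $Q$ with $\mu(Q)\leq\mu$ and $\eta(Q)\leq\eta$ exists if and only if every network on a finite set $Y\subset H$ satisfies
\[
\Lambda(\iota)\leq\mu^2\sum_{f\in Y}p_f\dist(f,G)^2+\eta^2\,\E(\U^*\iota),
\]
where $\iota:Y\to H$ is the inclusion.
\end{thm}
\begin{proof}
Apply Lemma \ref{duality} with $X=H$, $w(f)=f$, $y(f)=\eta\,\U^*f$ and $r(f)=\mu\dist(f,G)$, and put $Q(\xi)=R(\eta\xi)$.
\end{proof}

\section{Comparison with least squares and other reconstructions}

The reconstruction of \cite{BG} minimizes $\|P_Uf-P_Ug\|$ over $g\in G$. For nonlinear $G$ this is the best fit estimator of \cite{CDMS} for the Riesz norm, and \cite[Theorems 2.3 and 3.2]{CDMS} bound its quasi-optimality constant by $1+2/\cos(\varphi_{GU})$. In a Hilbert space the sharp bound is the following. It also shows that Theorem \ref{projection} would be false if the values of $Q_0$ had to lie in $G$.

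\begin{thm}\label{leastsquares}
Let $\varphi=\varphi_{GU}<\pi/2$ and $f\in H$. If $\hat g\in G$ minimizes $\|P_U(f-g)\|$ over $G$, then
\[
\|f-\hat g\|\leq\frac{1+\sin(\varphi)}{\cos(\varphi)}\dist(f,G).
\]
For every $\varphi\in(0,\frac\pi2)$ there is a set $G\subset\mathbb R^2$ of two points for which no $G$-valued map has a smaller quasi-optimality constant.
\end{thm}
\begin{proof}
Put $\kappa=(1+\sin(\varphi))/\cos(\varphi)$. Let $g\in G$, $a=\|P_U(f-g)\|$ and $b=\|P_{U^\perp}(f-g)\|$. Then $\|P_U(f-\hat g)\|\leq a$ and $\|P_U(g-\hat g)\|\leq2a$. By \eqref{graph},
\[
\|f-\hat g\|^2\leq a^2+\big(b+2a\tan(\varphi)\big)^2\leq\kappa^2(a^2+b^2).
\]
The last step holds because the matrix $\left(\begin{smallmatrix}1&0\\2\tan(\varphi)&1\end{smallmatrix}\right)$ has determinant $1$ and squared Frobenius norm $\kappa^2+\kappa^{-2}$, and hence operator norm $\kappa$.

For the second claim, let $U=\mathbb R\times\{0\}$ and $G=\{\pm g\}$ with $g=(\cos\varphi,\sin\varphi)$. By symmetry we may assume that $Q(0)=-g$. For $f=(0,1)$ the squared error is $2+2\sin(\varphi)$, while $\dist(f,G)^2=2-2\sin(\varphi)$. The quotient is $\kappa^2$.
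\end{proof}

For a tight frame there is no conflict between the two constants. Every $Q$ with $\mu(Q)<\infty$ reproduces $G$, and therefore
\[
\eta(Q)\geq\sup_{v\in G-G,\ v\neq0}\frac{\|v\|}{\|\U^*v\|}\geq\frac1{\sqrt B\cos(\varphi_{GU})}.
\]
If $A=B$, $U\neq H$ and $\cos(\varphi_{GU})>0$, the map $Q_0$ of Theorem \ref{projection} thus minimizes $\mu(Q)$ and $\eta(Q)$ simultaneously among these maps. Theorem \ref{main} is needed when $B/A$ is large.

A direct use of Kirszbraun's theorem does not reach the threshold $\pi/4$. If $\alpha^{-2}+\beta^{-2}\leq1$, then for a dominated triple the map $(\alpha h(x),\beta y(x))\mapsto w(x)$ is $1$-Lipschitz on a subset of the orthogonal sum of the two target spaces. Extending it and evaluating at the points $(0,\beta\xi)$ gives the conclusion of Lemma \ref{upper}, but only under the stronger condition $(\alpha^2-1)(\beta^2-1)\geq1$. Table \ref{factors} collects the resulting factors for $\alpha=\beta$. The bound of \cite{BDPPG} holds for general pseudo-norms, up to an arbitrarily small additive error.

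\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & conclusion & threshold & $\alpha=\beta$\\ \hline\hline
Bourrier et al.\ \cite{BDPPG} & \eqref{goal2} & -- & $2$\\ \hline
Theorem \ref{robust} (sharp) & \eqref{goal2} & $1/4$ & $1.224\ldots$\\ \hline
Kirszbraun's theorem & \eqref{goal} & $1$ & $1.414\ldots$\\ \hline
Theorem \ref{main} (sharp) & \eqref{goal} & $\pi/4$ & $1.373\ldots$\\ \hline
\end{tabular}
\medskip
\caption{Thresholds for $(\alpha^2-1)(\beta^2-1)$ and the corresponding common factors.}
\label{factors}
\end{table}

Two limitations should be kept in mind. First, the maps in Theorems \ref{main} and \ref{robust} are obtained by compactness, and we do not give an efficient way to evaluate them. Second, the thresholds are sharp over the class of all sampling problems. In our examples $\mu_M$ and $B/A=M^4$ grow as the threshold is approached. We have not determined the best factors for a fixed value of $\mu$ or of $B/A$.

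\end{document}
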